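# How Many Interactive Fixed Effects Does It Take to Hide a Random Coefficient? The Case of Market-Invariant Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when interactive fixed effects can imitate the random coefficients of a logit demand model with $J$ products and $T$ markets. We consider bounded designs with exogenous prices, a non-random price coefficient, and random coefficients on $K$ market-invariant characteristics. The fitted model permits weak factors and weak error correlation within markets. A multiple of $(\log JT)^K$ spare factors then makes all taste distributions that satisfy an exponential moment bound indistinguishable. For normal tastes we obtain sharp boundaries in two designs with i.i.d. prices. When $K=1$, markets differ only through independent shocks, and $T=O(J)$, the smallest detectable taste standard deviation with $m$ spare factors is of order $T^{-1/(4m+4)}$. A fixed standard deviation ceases to be detectable at $m\sim\log T/(2\log\log T)$. With a common market shock and $J$ proportional to $T$, the boundaries are of order $(JT)^{-1/(4m+4)}$ and $\log JT$. Simple rank tests attain all four boundaries.

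## 1 Introduction

Random coefficients are what separates the demand model of Berry, Levinsohn and Pakes (1995) from the plain logit model. They make similar products closer substitutes, which matters for most counterfactuals. Moon, Shum and Weidner (2018) (hereafter MSW) add a second form of heterogeneity to this model, a factor structure in the unobserved product characteristic. Their factors and loadings are fixed effects, and so may depend on prices and instruments in any way.

The two forms of heterogeneity compete for the same variation. If similar products gain share together in some market, the cause may be substitution among them, or a factor on which they all load. MSW settle the competition by a relevance condition: regressors and instruments must explain the effect of the taste parameters on mean utilities better than factors can. They verify the condition in a design with a random coefficient on price, where a redundant factor turns out to cost very little. For linear regression coefficients, Moon and Weidner (2015) give conditions under which redundant factors cost nothing asymptotically.

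We ask how many factors it takes to win this competition. We study random coefficients on characteristics that do not vary across markets, such as the sugar content of a cereal in Nevo (2001). The price coefficient is non-random, prices are exogenous, and all variables are bounded. The researcher includes product effects and allows for $m$ more factors than the data contain. Her model does not require factors to be strong, or errors to be independent within a market. We call a random coefficient *hidden* if the distribution of the data approaches, in total variation, that of a plain logit model with this many factors.

Our first result holds for every such design. With $K$ characteristics, a multiple of $(\log JT)^K$ spare factors allows any taste distribution to be replaced by any other, subject to an exponential moment bound. The price coefficient is left unchanged.

Our second set of results locates the boundary between hidden and detectable for normal tastes with standard deviation $\alpha$. Table 1 reports it for one characteristic and i.i.d. prices. The first column is proved for every $K$. No design that meets our boundedness conditions improves on the orders in the second column.

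| | Independent shocks only, $T=O(J)$ | Common market shock, $J/T\to\kappa^2$ |
|---|---|---|
| Smallest detectable $\alpha$, for fixed $m$ | order $T^{-1/(4m+4)}$ | order $(JT)^{-1/(4m+4)}$ |
| Critical $m$, for fixed $\alpha$ | $\sim\log T/(2\log\log T)$ | order $\log JT$ |

*Table 1: Detection boundaries for one normal random coefficient (Theorems 5.1 and 5.3).*

Thus the first spare factor already halves the exponent. In the first design, additional products do not help, and neither does the fact that prices are randomized.

Several earlier ideas enter the analysis. Lu, Shi and Tao (2023) write log share ratios as mean utility plus a market-specific function of own characteristics, and we start from the same representation. Salanié and Wolak (2022) expand the inverse demand function for small taste dispersion. Analytic kernels are well known to be nearly of low rank (Little and Reade 1984, Udell and Townsend 2019), and Freeman and Weidner (2023) use low-rank approximation to remove smooth two-way heterogeneity from linear regressions. The grouping of singular values by polynomial degree is familiar from kernel matrices in the flat limit (Barthelmé and Usevich 2021). What we add are two-sided bounds for the kernels of the mixed logit model, and their conversion into matching limits on inference.

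Our results also complement other work on weak identification. Armstrong (2016) shows that characteristic-based instruments for price can lose their power in large markets, whereas price is exogenous here. Armstrong, Weidner and Zeleneev (2022) study linear regression coefficients when factors may be weak. Rates that deteriorate with the number of redundant components also occur in finite mixtures (Heinrich and Kahn 2018). We know of no earlier detection boundary for random coefficients in the presence of interactive fixed effects.

Section 2 describes the model, and Section 3 gives the general equivalence result. Section 4 introduces the tests, and Section 5 derives the boundaries. Section 6 concludes. All proofs are in the appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|v|$ for the $\ell^1$ norm of a vector. The $i$-th largest singular value is $\sigma_i(\cdot)$, a vector of ones is $\mathbf 1$, and TV is total variation distance. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the sample size or on the number of fitted factors. We abbreviate "with probability approaching one" by "wpa1".

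## 2 Model

Product $j$ has characteristics $x_j\in[-1,1]^K$ and price $p_{jt}$ in market $t$. Consumer $i$ obtains utility $\delta^0_{jt}-\log J+x_j'v_i+\epsilon_{ijt}$ from it, where $\epsilon_{ijt}$ is a logit error and $v_i$ has distribution $G^0$. The term $\log J$ keeps the outside share away from zero. The $J\times T$ matrix of mean utilities is
$$\delta^0=a\mathbf 1'+\beta p+\lambda^0f^{0\prime}+e, \tag{2.1}$$
with $R^0$ factors. The product effects $a_j$ absorb the mean taste for $x_j$.

For $w\in(0,\infty)^J$ and a taste distribution $G$, define
$$D(v;w)=1+\frac1J\sum_{k=1}^Jw_k\exp(x_k'v),\qquad A_G(z;w)=\int\frac{\exp(z'v)}{D(v;w)}\,dG(v),$$
and let $\varphi_G(z;w)=\log A_G(z;w)-\log A_G(0;w)$. With $w_{jt}=\exp(\delta^0_{jt})$, the market shares are
$$s_{jt}=J^{-1}w_{jt}\,A_{G^0}(x_j;w_t),\qquad s_{0t}=A_{G^0}(0;w_t). \tag{2.2}$$
For any $G$, a unique matrix $\delta(G)$ of mean utilities reproduces these shares (Berry 1994). We write $G_\alpha=\mathcal N(0,\alpha^2I_K)$, so that $G_0$ is the plain logit model. Its mean utilities $y=\delta(G_0)$ are
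$$y_{jt}=\log(Js_{jt}/s_{0t})=\delta^0_{jt}+\varphi_{G^0}(x_j;w_t). \tag{2.3}$$

The observables are $s$, $x$ and $p$. We call $(x,a,p,\lambda^0,f^0)$ the design, and denote by $P$ the distribution of $s$ given the design.

**Assumption 1 (Boundedness).** For a constant $B>1$:

(i) $|a_j|$, $|\beta|$, $|p_{jt}|$ and $|\lambda_j^{0\prime}f^0_t|$ are at most $B$.

(ii) The $e_{jt}$ are i.i.d. and independent of the design. Their distribution is fixed and bounded, has mean zero, and has at least three support points.

(iii) $G^0$ belongs to $\mathcal G=\{G:\int\exp(4|v|)\,dG(v)\le B\}$.

The researcher allows for $R=R^0+m$ factors and treats $x$ and $p$ as constants.

**Definition.** $\mathcal M_L(G,R)$ is the set of distributions $Q$ of $s$ under which
$$\delta(G)=\tilde a\mathbf 1'+\tilde\beta p+\Gamma+\tilde e,$$
where:

- $\tilde a$, $\tilde\beta$ and $\Gamma$ are non-random, ${\rm rank}(\Gamma)\le R$, and $\|\tilde a\mathbf 1'+\Gamma\|_F\le L\sqrt{JT}$;
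- the columns $\tilde e_t$ are independent, and $\mathbb E_Q\exp(u'\tilde e_t)\le\exp(L\|u\|^2)$ for all $u\in\mathbb R^J$.

The last condition implies $\mathbb E_Q\tilde e=0$, so every function of $x$ and $p$ is a valid instrument. For large $L$ we have $P\in\mathcal M_L(G^0,R)$.

**Definition.** Let $J,T\to\infty$.

- The random coefficients are *hidden* if $\inf_{Q\in\mathcal M_L(G_0,R)}{\rm TV}(P,Q)\to_p0$ for some $L$.
- A statistic $S$ is *bounded under logit* if $\sup_{Q\in\mathcal M_L(G_0,R)}Q(S>g_{JT})\to_p0$ for every $L$ and every sequence $g_{JT}\to\infty$.
- The random coefficients are *detectable* if some statistic is bounded under logit and diverges in probability under the true model.

Here $\to_p$ refers to the distribution of the design. If the random coefficients are detectable, a slowly increasing critical value gives a test with size tending to zero and power tending to one. If they are hidden, no test has asymptotic power above its size.

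## 3 Approximate Observational Equivalence

By (2.2) and (2.3), a change of the taste distribution adds a market-specific function of $x_j$ to mean utilities. These functions are analytic, uniformly over all possible market shares. This gives the following approximation.

**Lemma 3.1.** *Let $G,G^0\in\mathcal G$ and $m\ge0$. For any positive inside and outside shares, $\delta(G)-\delta(G^0)$ is entrywise within $C\exp(-cm^{1/K})$ of a matrix whose columns lie in a space of dimension at most $m$. This space depends only on $x$ and $m$, and the constants depend only on $K$ and $B$.*

MSW denote by $\rho_{\rm F}$ the fraction of such a difference that factors can explain. The lemma shows that the unexplained mean square is exponentially small in $R^{1/K}$.

Let $N(n)=\binom{n+K}{K}-1$ be the number of monomials in $K$ variables with degree between $1$ and $n$. Define $n(m)\ge1$ by
$$N(n(m)-1)\le m<N(n(m)).$$
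For $K=1$ we have $n(m)=m+1$.

**Theorem 3.2 (Equivalence).** *Let Assumption 1 hold. There are constants $c,C,L,J_0$, depending only on $K$, $B$ and the distribution of $e_{jt}$, such that the following holds for all $J\ge J_0$, $T\ge1$ and $m\ge0$.*

*(i) For every $G\in\mathcal G$ there is $Q\in\mathcal M_L(G,R^0+m)$ with $\tilde\beta=\beta$ and*
$${\rm TV}(P,Q)\le C\sqrt{JT}\,\exp(-cm^{1/K}).$$

*(ii) If $G^0=G_\alpha$, there is $Q\in\mathcal M_L(G_0,R^0+m)$ with $\tilde\beta=\beta$ and*
$${\rm TV}(P,Q)\le C\sqrt{JT}\,(2K\alpha^2)^{n(m)}.$$

The bound in part (i) vanishes once $m\ge(c^{-1}\log JT)^K$. Consider a confidence set for the taste distribution with coverage $95\%$ over all the models $\mathcal M_L(G,R)$. Under $P$ it must then contain each $G\in\mathcal G$ with probability at least $0.95-o(1)$. Part (ii) shows that, for fixed $m$, normal random coefficients are hidden whenever $JT\alpha^{4n(m)}\to0$.

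The proof approximates the conditional mean of $\delta(G)$ by a factor model. It then removes the remainder by exponentially tilting the distribution of each market. The errors under $Q$ therefore have mean exactly zero.

### 3.1 Discussion of the Conditions

Three features of $\mathcal M_L(G,R)$ matter for the theorem. First, the factors may depend on prices, which is the purpose of treating them as fixed effects. Second, some of them may be weak. Third, errors may be weakly correlated across the products of one market.

All three are permitted by the conditions on factors and errors that MSW use for identification and consistency. Their limit distribution theory additionally assumes strong factors and independent errors. A researcher who uses those assumptions as identifying restrictions works with a smaller model, to which our negative results need not apply.

It is also important that the random coefficients are attached to market-invariant characteristics. The rank condition of MSW excludes such regressors, and their simulations attach the random coefficient to a price with idiosyncratic variation. Our results therefore do not contradict theirs. They observe that low-rank regressors leave the other regression coefficients estimable. We describe what happens to the dispersion of tastes for the low-rank regressors themselves.

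## 4 Rank Tests

To show that the bounds can be attained, we consider random designs.

**Assumption 2 (Random Design).**

(i) The pairs $(x_j,a_j)$ are i.i.d., and $x_j$ has a density that is bounded away from zero on some cube.

(ii) The $p_{jt}$ are i.i.d., non-degenerate, and independent of the rest of the design.

(iii) These distributions and $\beta\ne0$ are fixed. We have $G^0=G_\alpha$, where $\alpha>0$ may depend on the sample size.

(iv) $J,T\to\infty$ with $T=O(J)$.

Under plain logit, $y-\tilde\beta p$ consists of product effects, a matrix of rank at most $R$, and noise. We multiply it from the left by polynomials in $x_j$ and from the right by demeaned market-level variables, and check whether the result has rank above $R$. Let $p^\circ$ be the price matrix with its row means removed, and let $\widehat\beta={\rm Tr}(p^{\circ\prime}y)/\|p^\circ\|_F^2$.

**Definition.** The statistic $S_1$ is computed in three steps.

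*Step 1 (weights).* Let $\widehat\omega_j=\exp(-\bar y_{j\cdot})$, where $\bar y_{j\cdot}$ is the average of $y_{jt}$ over the first half of the markets. In the remaining steps, compute $y$, $p$, $p^\circ$ and $\widehat\beta$ from the second half only.

*Step 2 (instruments).* Let $n=n(R)$ and $N=N(n)$. Let the columns of $U$ be an orthonormal basis of the vectors $(q(x_j))_{j\le J}$, where $q$ is a polynomial of degree at most $n$ with $\sum_jq(x_j)=0$. Set $V=p^{\circ\prime}{\rm diag}(\widehat\omega)U$.

*Step 3 (rank).* Set
$$S_1=\frac{\sigma_N\big(U'(y-\widehat\beta p)V\big)}{N\,\|V\|_F},$$
with $S_1=0$ if $V=0$ or if $U$ has fewer than $N$ columns.

The instruments in $S_1$ are weighted sums of the prices in a market. The second statistic uses the overall level of demand instead.

**Definition.** Let $K=1$ and choose an integer $d\ge\max(R,1)$. Let $X$ have entries $x_j^b$, $b=0,\dots,d$. Let $V$ have entries $\psi(\bar y_{\cdot t})^l$, $l=1,\dots,d$, demeaned over $t$, where $\psi$ is the logistic distribution function and $\bar y_{\cdot t}=J^{-1}\sum_jy_{jt}$. Using all markets, set
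$$S_2=\frac{\sigma_{R+1}\big(X'(y-\widehat\beta p)V\big)}{d^2\sqrt{JT}}.$$

**Theorem 4.1 (Size).** *Under Assumptions 1 and 2, $S_1$ and $S_2$ are bounded under logit.*

Neither statistic requires estimating factors or numerically inverting the share equations.

## 5 Detection Boundaries

### 5.1 Markets that Differ Only Through Independent Shocks

We first take $R^0=0$, so that all $R$ factors are spare. The data can be viewed as a pricing experiment repeated in $T$ similar markets.

**Theorem 5.1 (Independent Shocks).** *Let Assumptions 1 and 2 hold with $R^0=0$.*

*(i) Let $R$ be fixed. The random coefficients are hidden if $T\alpha^{4n(R)}\to0$. They are detectable by $S_1$ if $T\alpha^{4n(R)}\to\infty$.*

*(ii) Let $\alpha$ be fixed, and let*
$$R^*=\frac1{K!}\left(\frac{\log T}{2\log\log T}\right)^K.$$
*The random coefficients are hidden if $\liminf R/R^*>1$. They are detectable by $S_1$ if $\limsup R/R^*<1$.*

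Part (i) also limits estimation. For large $L$, no estimator of $\alpha$ has error $o_p(T^{-1/(4n(R))})$ uniformly over the models $\mathcal M_L(G_\alpha,R)$ with $\alpha$ near zero. Such an estimator would separate some hidden sequence from $\alpha=0$.

The theorem rests on the spectrum of the substitution matrix. Let $\bar w=\mathbb E(w_t\mid x,a)$, let $\bar s_j$ be the shares at $\bar w$, and define
$$W_{jk}=-\bar w_k\,\frac{\partial\varphi_{G_\alpha}(x_j;\bar w)}{\partial w_k}.$$
For $k\ne j$, the derivative of $\log(s_j/s_0)$ with respect to $p_k$ at $\bar w$ is $-\beta W_{jk}$. Thus $W$ measures the departure from independence of irrelevant alternatives, and it vanishes under plain logit.

**Lemma 5.2 (Spectrum of the Substitution Matrix).** *Under the assumptions of Theorem 5.1, there are constants, independent of $\alpha$ and $n\ge1$, with the following properties.*

*(i) Some matrix $W_n$ of rank at most $N(n-1)$ satisfies $\|W-W_n\|_F\le(C\alpha^2/n)^n$.*

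*(ii) Let $n=o(\log J)$. Then, wpa1, the vectors $u=(q(x_j))_{j\le J}$ with $\deg q\le n$ and $\mathbf 1'u=0$ form a space of dimension $N(n)$, on which*
$$u'\,W\,{\rm diag}(J\bar s)^{-1}u\ge(c\alpha^2/n)^n\|u\|^2.$$

Hence $\sigma_i(W)=(\alpha^2/n)^n\exp(O(n))$ for $N(n-1)<i\le N(n)$. A sample of $T$ markets reveals those singular values that exceed $T^{-1/2}$, and $R$ factors remove the $R$ largest. For $K=1$ and fixed $\alpha$, the number of markets needed grows like $(R!)^{2+o(1)}$.

### 5.2 Markets with a Common Shock

A shock to all products changes the composition of buyers by an amount that does not vanish as $J$ grows. It therefore carries more information about tastes than independent price shocks do.

**Theorem 5.3 (Common Shock).** *Let Assumptions 1 and 2 hold with $K=1$, $x_j\in[0,1]$ and $J/T\to\kappa^2\in(0,\infty)$. Let $R^0=1$ and $\lambda^0_j=1$. Let the $f^0_t$ be i.i.d. and independent of the rest of the design, with a fixed density that is bounded away from zero on some interval. Write $R=1+m$.*

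*(i) Let $m$ be fixed and $\alpha\to0$. The random coefficient is hidden if $JT\alpha^{4m+4}\to0$. It is detectable by $S_2$ with $d=R+2$ if $JT\alpha^{4m+4}\to\infty$.*

*(ii) Let $\alpha$ be fixed. There are positive constants $c$, $C$ and $\varepsilon$, depending on $\alpha$, $\beta$ and the fixed distributions, such that the random coefficient is hidden if $R\ge C\log JT$, and is detectable by $S_2$ with $d=\lfloor\varepsilon\log T\rfloor$ if $R\le c\log JT$.*

For $K=1$, both parts of Theorem 3.2 therefore give the right order. The main step in part (ii) is to show that the singular values of the relevant kernel decay no faster than geometrically. We derive this from the complex zeros of $A_{G_\alpha}$, at least one of which must move with the market shock.

## 6 Conclusion

Interactive fixed effects can imitate random coefficients on market-invariant characteristics, and logarithmically many factors suffice when there is one such characteristic. In the designs we study, the exponent of the detection rate is determined by the number of spare factors. A generous choice of $R$ is therefore not harmless for substitution patterns. If evidence of taste dispersion disappears when factors are added, this is little reason to conclude that tastes are homogeneous.

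Our boundaries are asymptotic, and our positive results concern testing. We do not construct an estimator of $\alpha$ that attains the lower bound. We also leave open the model in which price carries a random coefficient as well.

## Appendix: Proofs

We use Weyl's inequalities for singular values, the inequalities of McDiarmid and Pinsker, and the following standard facts.

**(F1)** A function that is holomorphic and bounded by one on a fixed complex neighborhood of a real box is approximated on the box within $C\exp(-cd)$ by its Chebyshev series, truncated at degree $d$ in each variable. This is Bernstein's bound applied coordinate by coordinate (Trefethen 2013, Chapter 8).

**(F2)** If a measure dominates a multiple of Lebesgue measure on a cube, then the absolute coefficients of a polynomial of degree at most $n$, $n\ge1$, sum to at most $C^n$ times its $L^2$ norm. This follows by expanding in Legendre polynomials on the cube.

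**(F3)** Let a bounded domain $\Omega\subset\mathbb C$ contain a compact non-degenerate segment $I$ and a compact set $E$. There is $\theta\in(0,1)$ such that $\sup_E|g|\le(\sup_I|g|)^\theta(\sup_\Omega|g|)^{1-\theta}$ for all bounded holomorphic $g$. This is the two-constants theorem (Ransford 1995, Section 4.3).

**(F4)** For $Z\sim\mathcal N(0,I_K)$, the Hermite polynomial with multi-index $b$ satisfies $\|H_b(Z)\|_{L^4}\le(3^{|b|}\,b!)^{1/2}$ (Janson 1997, Chapter 5).

**(F5)** A $J\times T$ matrix with i.i.d. bounded, mean-zero entries has spectral norm $O_p(\sqrt J+\sqrt T)$ (Latała 2005).

### A.1 Properties of the Inverse Demand Function

Let $\mathcal U\subset\mathbb C^K$ be the open set of points within sup-norm distance $1/(2B^2)$ of $[-1,1]^K$. Write $\partial_k=\partial/\partial w_k$.

**Lemma A.1.** *Let $G,G^0\in\mathcal G$.*

*(i) For all $w$, the function $\varphi_G(\cdot;w)$ is holomorphic on $\mathcal U$ and bounded by a constant that depends only on $B$.*

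*(ii) If $\max_kw_k\le C$, then on $\mathcal U$ we have $|A_G|\ge c$, $|\partial_k\log A_G|\le C/J$ and $|\partial_k\partial_l\log A_G|\le C/J^2$.*

*(iii) In one market, let $h=\delta(G)-\delta(G^0)$, viewed as a function of $w=\exp\delta(G^0)$. If $\max_kw_k\le C$, then $|\partial_kh_j|\le C/J$ and $|\partial_k^2h_j|\le C/J^2$.*

**Proof.** *Part (i).* We have $\exp(-|v|)\le D(v)/D(0)\le\exp(|v|)$. With Jensen's inequality this gives $1/B\le D(0)A_G(x)\le B$ for $x\in[-1,1]^K$. If $z$ is within sup-norm distance $\varepsilon\le1$ of $x$, then
$$D(0)\,|A_G(z)-A_G(x)|\le\int\exp(2|v|)\,[\exp(\varepsilon|v|)-1]\,dG\le\varepsilon B.$$
On $\mathcal U$, the function $D(0)A_G$ therefore has real part at least $1/(2B)$ and modulus at most $2B$.

*Part (ii).* Now $D(0)\le C$, so $|A_G|\ge c$. Differentiating under the integral and using $D\ge1$ gives $|\partial_kA_G|\le B/J$ and $|\partial_k\partial_lA_G|\le2B/J^2$.

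*Part (iii).* Let $\tilde w_j=w_j\exp(h_j)$. Both models give the same inside and outside shares, so
$$h_j=\log A_{G^0}(x_j;w)-\log A_G(x_j;\tilde w)=\varphi_{G^0}(x_j;w)-\varphi_G(x_j;\tilde w). \tag{A.1}$$
By part (i), $h$ and $\tilde w$ are bounded. The matrix $\tilde W_{jl}=-\tilde w_l\,\partial_l\log A_G(x_j;\tilde w)$ is non-negative, with row sums
$$1-\frac{\int\exp(x_j'v)\,D(v;\tilde w)^{-2}\,dG}{A_G(x_j;\tilde w)}\le1-c.$$
Hence $(I-\tilde W)^{-1}$ is bounded in the sup norm, and $h$ is smooth by the implicit function theorem.

Denote derivatives in $w_k$ by dots. Differentiating the first equality in (A.1) gives
$$[(I-\tilde W)\dot h]_j=\partial_k\log A_{G^0}(x_j)-\exp(h_k)\,\partial_k\log A_G(x_j)=O(1/J).$$
Thus $\dot h_j=O(1/J)$ and $\sum_l|\dot{\tilde w}_l|\le C$. Differentiating again, $[(I-\tilde W)\ddot h]_j$ equals
$$\partial_k^2\log A_{G^0}-\sum_{l,l'}\dot{\tilde w}_l\dot{\tilde w}_{l'}\,\partial_l\partial_{l'}\log A_G-\sum_l\tilde w_l\dot h_l^2\,\partial_l\log A_G-2\exp(h_k)\dot h_k\,\partial_k\log A_G,$$
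evaluated at $x_j$. Each term is $O(1/J^2)$. ∎

**Proof of Lemma 3.1.** For $m\ge1$, apply (F1) to the last expression in (A.1), with $d+1=\lfloor m^{1/K}\rfloor$. Polynomials of degree at most $d$ in each variable form a space of dimension $(d+1)^K\le m$. For $m=0$, use that $h$ is bounded. ∎

**Lemma A.2.** *For all $\alpha$ and $w$,*
$$\varphi_{G_\alpha}(x;w)=\tfrac12\alpha^2\|x\|^2+\ell(\alpha^2x;w),$$
*where $\ell(0;w)=0$, and $\ell(\cdot;w)$ is holomorphic and bounded by an absolute constant on $\{u\in\mathbb C^K:|u|\le1\}$.*

**Proof.** Completing the square gives the formula with
$$\ell(u;w)=\log\frac{\mathbb E_Z[1/D(u+\alpha Z;w)]}{\mathbb E_Z[1/D(\alpha Z;w)]}. \tag{A.2}$$
For $|u|\le1$, the ratio $D(u+\alpha Z)/D(\alpha Z)$ is a convex combination of numbers $\exp(z)$ with $|z|\le1$. It therefore lies in a fixed compact subset of the open right half-plane, and so does its reciprocal. The ratio in (A.2) is a weighted average of these reciprocals. ∎

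### A.2 Proof of Equivalence

**Lemma A.3.** *Let Assumption 1 hold, and let $G\in\mathcal G$ and $J\ge J_0$. For non-random $\tilde a$ and $\Gamma$ with ${\rm rank}(\Gamma)\le R$, put*
$$r=\mathbb E_P\,\delta(G)-\tilde a\mathbf 1'-\beta p-\Gamma.$$
*Then some $Q\in\mathcal M_L(G,R)$ with $\tilde\beta=\beta$ satisfies ${\rm TV}(P,Q)\le C\|r\|_F$.*

**Proof.** Fix $t$. Let $Y=\delta_t(G)-\mathbb E_P\delta_t(G)$ and $\Lambda(u)=\log\mathbb E_P\exp(u'Y)$.

*Part 1: Upper bound on $\Lambda$.* By Lemma A.1(iii), changing $e_{kt}$ changes $u'Y$ by at most $C(|u_k|+\|u\|/\sqrt J)$. McDiarmid's inequality gives $0\le\Lambda(u)\le C\|u\|^2$.

The tilted densities $\exp(\theta'Y-\Lambda(\theta))$ with $\|\theta\|\le2$ are thus bounded in $L^2$. The second and third derivatives of $\Lambda$ at $\theta$ are cumulants under these densities. By the Cauchy–Schwarz inequality they are bounded as multilinear forms, uniformly in $J$.

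*Part 2: Lower bound on $\Lambda$.* By the bound on $\partial_k^2h_j$, there are non-random $b_k$ and $b_k^*$ with
$$\mathbb E(u'Y\mid e_{kt})=u_ke_{kt}+b_k\exp(e_{kt})+b_k^*+O(\|u\|J^{-3/2}).$$
Since $e_{kt}$ has three support points, it is not an affine function of $\exp(e_{kt})$. The variance of $u_ke_{kt}+b_k\exp(e_{kt})$ is therefore at least $cu_k^2$, whatever $b_k$ is. Independence and Bessel's inequality give
$${\rm Var}(u'Y)\ge\sum_k{\rm Var}\,\mathbb E(u'Y\mid e_{kt})\ge(c-CJ^{-2})\|u\|^2.$$
Together with Part 1, this yields $c_0>0$ and $\theta_0\in(0,1]$ such that $\Lambda(\theta)\ge c_0\|\theta\|^2$ for $\|\theta\|\le\theta_0$ and $J\ge J_0$.

*Part 3: Tilting.* We may assume $\|r\|_F<c_0\theta_0$, since otherwise the claimed bound exceeds one for large $C$. The function $\Lambda(\theta)+\theta'r_t$ is zero at the origin and positive on $\|\theta\|=\theta_0$. It therefore has an interior minimizer $\theta_t$, at which $\nabla\Lambda(\theta_t)=-r_t$.

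Let $Q_t$ have density $\exp(\theta_t'Y-\Lambda(\theta_t))$ with respect to the distribution $P_t$ of market $t$. Its Kullback–Leibler divergence from $P_t$ is
$$-\theta_t'r_t-\Lambda(\theta_t)\le\|\theta_t\|\,\|r_t\|-c_0\|\theta_t\|^2\le\|r_t\|^2/(4c_0).$$
Markets are independent under $P$. For $Q=\bigotimes_tQ_t$, Pinsker's inequality gives ${\rm TV}(P,Q)\le C\|r\|_F$.

Under $Q$, the error $\tilde e_t=Y+r_t$ has cumulant generating function
$$\Lambda(\theta_t+u)-\Lambda(\theta_t)-u'\nabla\Lambda(\theta_t).$$
This is at most $L\|u\|^2$, by the Hessian bound if $\|u\|\le1$ and by $0\le\Lambda\le C\|\cdot\|^2$ otherwise. Finally, $\delta(G)$ and $p$ have bounded entries, so $\|\tilde a\mathbf 1'+\Gamma\|_F\le L\sqrt{JT}$. ∎

**Proof of Theorem 3.2.** For part (i), take $\tilde a=a$, and let $\Gamma$ be $\lambda^0f^{0\prime}$ plus the expectation of the approximating matrix in Lemma 3.1. That expectation has rank at most $m$, because the column space is non-random. Lemma A.3 gives the result.

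For part (ii) we may assume $K\alpha^2\le1/2$, since the bound is trivial otherwise. Let $n=n(m)$. By Lemma A.2 and Cauchy's estimate, $\ell(\alpha^2x_j;w_t)$ differs from its Taylor polynomial of degree $n-1$ by at most $C(K\alpha^2)^n$. This polynomial is a combination of $N(n-1)\le m$ monomials in $x_j$. Add its expectation to $\lambda^0f^{0\prime}$, take $\tilde a_j=a_j+\alpha^2\|x_j\|^2/2$, and apply Lemma A.3. ∎

### A.3 Proof of the Size Result

**Proof of Theorem 4.1.** Let $Q\in\mathcal M_L(G_0,R)$. All bounds below follow from second moments under $Q$ and from properties of the design, so they are uniform in $Q$.

*Part 1: The price coefficient.* We have
$$\widehat\beta-\tilde\beta={\rm Tr}[p^{\circ\prime}(\tilde a\mathbf 1'+\Gamma+\tilde e)]/\|p^\circ\|_F^2.$$
Here $\|p^\circ\|_F^2\ge cJT$ wpa1, and $\|p^\circ\|=O_p(\sqrt J)$ by (F5). The singular values of $\tilde a\mathbf 1'+\Gamma$ sum to at most $L\sqrt{(R+1)JT}$, and $\mathbb E_Q[{\rm Tr}(p^{\circ\prime}\tilde e)]^2\le2L\|p^\circ\|_F^2$. Hence
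$$\widehat\beta-\tilde\beta=O_p\big(\sqrt{(R+1)/T}\big),$$
both in the full sample and in its second half.

*Part 2: The statistic $S_1$.* Since $\mathbf 1'V=0$,
$$U'(y-\widehat\beta p)V=U'\Gamma V+U'\tilde eV-(\widehat\beta-\tilde\beta)U'p^\circ V.$$
The first term has rank at most $R<N$. Given the first half of the markets, $V$ is non-random, and so $\mathbb E_Q\|U'\tilde eV\|_F^2\le2LN\|V\|_F^2$. Also $\|U'p^\circ\|_F=O_p(\sqrt{NT})$. The last two terms are thus $O_p(N\|V\|_F)$, and $S_1=O_p(1)$.

*Part 3: The statistic $S_2$.* The same decomposition holds with $X$ in place of $U$. Let $V_0$ be the non-random matrix obtained from $V$ by replacing $\bar y_{\cdot t}$ with its mean under $Q$. Since ${\rm Var}_Q(\bar y_{\cdot t})\le2L/J$,
$$\mathbb E_Q\|V-V_0\|_F^2\le Cd^3T/J,\qquad\mathbb E_Q\|X'\tilde e\|_F^2\le CdJT,\qquad\mathbb E_Q\|X'\tilde eV_0\|_F^2\le Cd^2JT.$$
Therefore $\|X'\tilde eV\|=O_p(d^2\sqrt{JT})$. The price term is $O_p(d^{3/2}\sqrt{JT})$, because $\|X'p^\circ\|_F=O_p(\sqrt{dJT})$ and $\|V\|_F\le\sqrt{dT}$. Hence $S_2=O_p(1)$. ∎

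### A.4 Proofs for Independent Shocks

Assumption 1(iii) bounds $\alpha$ from above, and all constants in this section are uniform in $\alpha$. We write $D(v)$, $A(x)$ and $\bar\varphi_j$ for $D(v;\bar w)$, $A_{G_\alpha}(x;\bar w)$ and $\varphi_{G_\alpha}(x_j;\bar w)$. Both $A(x_j)$ and $J\bar s_j$ are bounded and bounded away from zero.

**Proof of Lemma 5.2.** We work in $L^2(G_\alpha)$. Let
$$\pi_x(v)=\frac{\exp(x'v)}{D(v)A(x)},$$
which is the density of tastes among the buyers of a product with characteristics $x$. Put $x_0=0$. Each $\pi_x$ has mean one, and $\sum_{k=0}^J\bar s_k\pi_{x_k}=1$. Differentiation gives
$$W_{jk}=\bar s_k\langle\pi_{x_j}-\pi_0,\ \pi_{x_k}\rangle=\bar s_k\langle\pi_{x_j}-\pi_0,\ \pi_{x_k}-1\rangle. \tag{A.3}$$

*Part (i).* Let $\mathcal V$ consist of the polynomials in $v$ of degree at most $n-1$, divided by $D(v)$. The Taylor remainder of $\exp(x'v)$ is at most $|x'v|^n\exp(|v|)/n!$. Normal moment bounds then show that $\pi_x$ is within $\varepsilon_n=(C\alpha/\sqrt n)^n$ of $\mathcal V$.

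Let $\mathcal V_0$ be the mean-zero elements of $\mathcal V$. Since $\pi_0\in\mathcal V$, this space has dimension $N(n-1)$. If a mean-zero function is within $\varepsilon$ of $\mathcal V$, subtracting a multiple of $\pi_0$ from the approximant shows that it is within $C\varepsilon$ of $\mathcal V_0$. Thus $\pi_{x_j}-\pi_0$ and $\pi_{x_k}-1=\sum_{l=0}^J\bar s_l(\pi_{x_k}-\pi_{x_l})$ are both within $C\varepsilon_n$ of $\mathcal V_0$.

Define $W_n$ by projecting both arguments of the last inner product in (A.3) onto $\mathcal V_0$. It has rank at most $N(n-1)$. Each entry of $W-W_n$ is $\bar s_k$ times the inner product of two residuals, and hence at most $C\varepsilon_n^2/J$ in absolute value.

*Part (ii).* The sample and population Gram matrices of the monomials of degree at most $n$ differ by $O_p(n^K/\sqrt J)$. Since $n=o(\log J)$, the conclusion of (F2) therefore holds wpa1 for the empirical distribution of the $x_j$. This gives the claim about the dimension.

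Let $q(x)=\sum_bq_bx^b$ and normalize $\|u\|^2=J$, so that $\sum_b|q_b|\le C^n$. Since $\mathbf 1'u=0$, (A.3) gives
$$u'W{\rm diag}(J\bar s)^{-1}u=J\,\|F/D\|_{L^2}^2,\qquad F(v)=\frac1J\sum_j\frac{u_j\exp(x_j'v)}{A(x_j)}.$$
The Hermite coefficients of $F$ are
$$\mathbb E[F(\alpha Z)H_b(Z)]=\alpha^{|b|}\gamma_b,\qquad\gamma_b=\frac1J\sum_j\frac{u_jx_j^b\exp(\alpha^2\|x_j\|^2/2)}{A(x_j)}.$$
Now $\sum_bq_b\gamma_b\ge cJ^{-1}\sum_ju_j^2=c$, so $|\gamma_b|\ge cC^{-n}$ for some $b$ with $|b|\le n$. By Hölder's inequality and (F4),
$$\alpha^{|b|}|\gamma_b|\le\|F/D\|_{L^2}\,\|D\|_{L^4}\,\|H_b\|_{L^4}\le C(3n)^{n/2}\|F/D\|_{L^2}.$$
Since $\alpha$ is bounded, it follows that $\|F/D\|_{L^2}^2\ge(c\alpha^2/n)^n$. ∎

**Lemma A.4.** *Let $\zeta_{kt}=w_{kt}/\bar w_k-1$. These variables are i.i.d., bounded and centered. We have*
$$y=(a+\bar\varphi)\mathbf 1'+\beta p+e-W\zeta+\nu, \tag{A.4}$$
*where $\nu_{jt}=\nu_t(x_j)$, the function $\nu_t$ is holomorphic on $\mathcal U$, and $\mathbb E(\sup_{\mathcal U}|\nu_t|^2\mid x,a)\le C\alpha^2/J^2$.*

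**Proof.** Expand $\varphi_{G_\alpha}(z;w)$ in (2.3) to first order along the segment from $\bar w$ to $w_t$, and let $\nu_t(z)$ be the remainder. Put $\Delta(v)=J^{-1}\sum_k\bar w_k\zeta_{kt}\exp(x_k'v)$. The second derivative of $\log A_{G_\alpha}(z;w)$ along the segment is
$$\frac{2I_2}{I_0}-\Big(\frac{I_1}{I_0}\Big)^2,\qquad I_i(z)=\int\frac{\exp(z'v)\,\Delta(v)^i}{D(v;w)^{i+1}}\,dG_\alpha.$$
Let $\Xi=\mathbb E_Z[\exp(C|Z|)\Delta(\alpha Z)^2]$. On $\mathcal U$ we have $|I_0|\ge c$, $|I_i|\le C\Xi^{i/2}$ and $|\nabla_zI_i|\le C\alpha\Xi^{i/2}$. The $z$-gradient of the second derivative is therefore at most $C\alpha\Xi$.

Since $\varphi$ is the difference of the values of $\log A$ at $z$ and at $0$, and $\mathcal U$ is bounded and convex, $\sup_{\mathcal U}|\nu_t|\le C\alpha\Xi$. Finally, $\mathbb E\Delta(v)^4\le C\exp(4|v|)/J^2$ implies $\mathbb E\,\Xi^2\le C/J^2$. ∎

**Proof of Theorem 5.1.** Let $n^*=\log T/(2\log\log T)$. For fixed $\alpha$, any constant $C$, and $n\sim\vartheta n^*$ with $\vartheta>0$,
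$$(C\alpha^2/n)^{2n}=T^{-\vartheta+o(1)},\qquad N(n)\sim N(n-1)\sim\vartheta^KR^*. \tag{A.5}$$

*Part 1: Hidden coefficients.* Take expectations in (A.4) given the design. Let $\tilde a=a+\bar\varphi$ and $\Gamma=-W_n\,\mathbb E_P\zeta+\Gamma_1$. Here $\Gamma_1$ is the approximation to $\mathbb E_P\nu$ of rank at most $m_1$ given by (F1), with $\Gamma_1=0$ if $m_1=0$. Then ${\rm rank}(\Gamma)\le N(n-1)+m_1$. By Lemmas 5.2(i) and A.4, the residual in Lemma A.3 satisfies
$$\mathbb E\|r\|_F^2\le CT(C\alpha^2/n)^{2n}+C\alpha^2\,\frac TJ\,\exp(-cm_1^{1/K}).$$

In case (i), take $n=n(R)$ and $m_1=0$. Both terms vanish, since $T\alpha^{4n}\to0$ implies $\alpha\to0$. In case (ii), take $n\sim\vartheta n^*$ with $1<\vartheta^K<\liminf R/R^*$, and $m_1=R-N(n-1)\to\infty$. Both terms vanish by (A.5). In either case, Lemma A.3 shows that the coefficients are hidden.

*Part 2: Preliminary estimates for $S_1$.* Lemma 5.2(i) with $n=1$ gives $\|W\|_F\le C$. Thus $\|W\zeta\|_F=O_p(\sqrt T)$, while $\|\nu\|_F=O_p(1)$ by Lemma A.4. It follows from (A.4) that $\widehat\beta-\beta=O_p(J^{-1/2})$.

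Let $\omega_j=\exp(-a_j-\bar\varphi_j-\beta\,\mathbb Ep_{jt})$. Then $\omega_j=c_1/(J\bar s_j)$, where $c_1$ does not depend on $j$ and is bounded away from zero. The $y_{jt}$ are bounded, so (A.4) gives $\mathbb E[(\widehat\omega_j-\omega_j)^2\mid x,a]\le C/T$. Hence
$$\|{\rm diag}(\widehat\omega-\omega)U\|_F=O_p(\sqrt{N/T}),\qquad\|V\|_F=O_p(\sqrt{NT}).$$

*Part 3: Power of $S_1$.* Condition on $(x,a)$ and on the first half of the markets, and let $T_2$ be the size of the second half. Let $c_2={\rm Cov}(\zeta_{jt},p_{jt})$, which is non-zero because $\exp(\beta p)$ is strictly monotone in $p$.

Each entry of $U'(e-W\zeta)V$ is $T_2$ times a sample covariance of two linear forms with bounded fourth moments. Its variance is therefore $O(T)$, and the mean of the matrix is $-(T_2-1)c_2\,U'W{\rm diag}(\widehat\omega)U$. Using Part 2 for the remaining terms,
$$U'(y-\widehat\beta p)V=-(T_2-1)c_1c_2\,U'W{\rm diag}(J\bar s)^{-1}U+O_p(N\sqrt T)$$
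in Frobenius norm. By Lemma 5.2(ii), the smallest singular value of the leading term is at least $cT(c\alpha^2/n)^n$ wpa1, where $n=n(R)$. Therefore $S_1\to_p\infty$ whenever
$$\sqrt T\,(c\alpha^2/n)^n\,N^{-3/2}\to\infty.$$

In case (i), this is the condition $T\alpha^{4n}\to\infty$. In case (ii), eventually $n\le\vartheta n^*$ for some $\vartheta<1$. Then $n=o(\log J)$, as Lemma 5.2(ii) requires, and the left side is at least $T^{(1-\vartheta)/2+o(1)}$ by (A.5). Theorem 4.1 completes the proof. ∎

### A.5 Proofs for a Common Shock

Write $f_t=f_t^0$, and let $M(v)=\mathbb E\exp(a_j+\beta p_{jt}+e_{jt}+x_jv)$. Define
$$A(x,f)=\int\frac{\exp(xv)}{1+\exp(f)M(v)}\,dG_\alpha(v),\qquad\Phi(x,f)=f+\log\frac{A(x,f)}{A(0,f)}.$$
Let $\sigma_i(\Phi)$ denote the singular values of the integral operator with kernel $\Phi$, with respect to the distributions of $x_j$ and $f_t$.

**Lemma A.5.** *For fixed $\alpha>0$ there is $C$ such that $\sigma_i(\Phi)\ge\exp(-Ci)$ for all $i\ge1$.*

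**Proof.** Let $I_x$ be a compact interval and $I_f$ an open interval on which the respective densities are bounded away from zero. The function $A$ is holomorphic on $\mathbb C\times\{|{\rm Im}f|<\pi/2\}$. It is entire of order at most two in $x$, and positive at real arguments.

*Part 1: Some zero of $A(\cdot,f)$ moves with $f$.* Suppose that $A(\cdot,f)$ and $A(\cdot,f^*)$ have the same zeros and multiplicities, for real $f\ne f^*$. By Hadamard's theorem, their ratio is the exponential of a polynomial. On the real line the ratio lies between $\exp(-|f-f^*|)$ and $\exp(|f-f^*|)$, so it is constant. Uniqueness of Laplace transforms then makes $(1+\exp(f)M(v))/(1+\exp(f^*)M(v))$ constant in $v$. This is impossible, because $M$ is strictly increasing.

Hence there are $x_*\in\mathbb C$ and $f_*\in I_f$ such that the order of vanishing of $A(\cdot,f)$ at $x_*$ is not constant for real $f$ near $f_*$. By the Weierstrass preparation theorem, the zeros near $x_*$ are the roots of a monic polynomial with coefficients holomorphic in $f$. Outside a discrete set of $f$, its distinct roots are locally holomorphic and have constant multiplicities. If all of them had zero derivative at all such real $f$, the polynomial would not depend on $f$, which is a contradiction.

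We thus obtain $f_\circ\in I_f$ and a holomorphic function $\chi$ with $\chi'(f_\circ)\ne0$ and the following property. For $f$ near $f_\circ$, the only zero of $A(\cdot,f)$ near $\chi(f_\circ)$ is $\chi(f)$, and it has constant multiplicity $\mu\ge1$.

*Part 2: A contour integral.* Choose a small closed disc $E$ around $\chi(f_\circ)$ that contains no other zero of $A(\cdot,f_\circ)$ and near which $\chi^{-1}$ is holomorphic. The zeros of $A(\cdot,f_\circ)$ are discrete. So there is a bounded domain $\Omega\supset I_x\cup\partial E$ whose closure contains none of them. Choose an interval $I_\circ\subset I_f$ around $f_\circ$ so short that, for $f\in I_\circ$, the function $A(\cdot,f)$ is bounded away from zero on $\Omega$ and has exactly one zero in $E$, namely $\chi(f)$.

Let $q$ be a real polynomial of degree less than $i$ with $\int_{I_\circ}q^2=1$, and put $g(x)=\int_{I_\circ}\Phi(x,f)q(f)\,df$. Its derivative
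$$g'(x)=\int_{I_\circ}\frac{\partial_xA(x,f)}{A(x,f)}\,q(f)\,df$$
extends holomorphically to $\Omega$, where it is bounded by a constant independent of $q$. By Fubini's theorem and the residue theorem,
$$\left|\oint_{\partial E}g'(x)\,q(\chi^{-1}(x))\,dx\right|=2\pi\mu\int_{I_\circ}q(f)^2\,df=2\pi\mu.$$
By (F2), $|q\circ\chi^{-1}|\le C^i$ on $\partial E$. Hence $\sup_{\partial E}|g'|\ge C^{-i}$.

*Part 3: Return to the real line.* By (F3), $\gamma=\sup_{I_x}|g'|\ge C^{-i}$ for a larger $C$. Since $g''$ is bounded on $I_x$, we have $|g'|\ge\gamma/2$ on an interval of length $c\gamma$. This gives $\int_{I_x}g^2\ge c\gamma^5$.

The polynomials $q$ form a space of dimension $i$. By the Courant–Fischer theorem, the $i$-th singular value of $\Phi$ for Lebesgue measure on $I_x\times I_\circ$ is at least $\exp(-Ci)$. The lower bounds on the two densities transfer this to $\sigma_i(\Phi)$. ∎

**Proof of Theorem 5.3.** Both statements about hidden coefficients follow from Theorem 3.2. By Theorem 4.1, it remains to show that $S_2\to_p\infty$.

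*Part 1: Removing the noise.* Let $\widehat\Phi_{jt}=f_t+\varphi_{G_\alpha}(x_j;w_t)$, so that $y=a\mathbf 1'+\beta p+\widehat\Phi+e$. Given $f_t$, the quantity $D(v;w_t)$ is an average of $J$ i.i.d. terms with mean $1+\exp(f_t)M(v)$. It follows that, in $L^2$ and uniformly in $\alpha$,
$$\widehat\Phi_{jt}=\Phi(x_j,f_t)+O(J^{-1/2}),\qquad\bar y_{\cdot t}=\eta(f_t)+O(J^{-1/2}), \tag{A.6}$$
where $\eta(f)=\mathbb E[a_j+\beta p_{jt}+\Phi(x_j,f)]$.

Since $\Phi(x_j,f_t)$ is independent of $p$, we obtain $\widehat\beta-\beta=O_p(J^{-1/2})$. Now repeat Part 3 of the proof of Theorem 4.1, with $V_0$ built from $\eta(f_t)$, which is independent of $e$. This gives
$$X'(y-\widehat\beta p)V=X'\widehat\Phi V+O_p(d^2\sqrt{JT}). \tag{A.7}$$

*Part 2: Case (i).* By Lemma A.2,
$$\widehat\Phi_{jt}=\tfrac12\alpha^2x_j^2+\sum_{b=0}^R\alpha^{2b}x_j^b\,\ell_{bt}+O(\alpha^{2R+2}).$$
Here $\ell_{0t}=f_t$, and for $b\ge1$ the $\ell_{bt}$ are the Taylor coefficients of $\ell(\cdot;w_t)$. Let $\tau=\exp(f_t)M(0)/(1+\exp(f_t)M(0))$. As $\alpha\to0$ and $J\to\infty$, (A.2) shows that
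$$\ell(u;w_t)\to_p-\log\big[1+\tau\,(M(u)/M(0)-1)\big].$$
By boundedness and Cauchy's formula, the Taylor coefficients converge in $L^1$. Since $M'(0)>0$, the limit of $\ell_{bt}$ for $b\ge1$ is a polynomial in $\tau$ of exact degree $b$. Moreover, $f_t$ equals $\log(\tau/(1-\tau))$ plus a constant.

Let $g$ be a non-trivial linear combination of these $R+1$ limits. Then $\tau(1-\tau)\,dg/d\tau$ is a non-zero polynomial of degree at most $R+1$. So $g-\mathbb Eg$ has at most $R+2$ zeros. The limit of $\psi(\bar y_{\cdot t})$ is strictly increasing in $f_t$. Some polynomial of degree at most $d=R+2$ in this limit therefore has the same sign as $g-\mathbb Eg$, and hence positive covariance with $g$.

It follows that $(\ell_{bt})V/T$ converges in probability to a matrix of full row rank $R+1$. Let $X_R$ be the first $R+1$ columns of $X$. Since $\mathbf 1'V=0$,
$$X_R'\widehat\Phi V=X_R'X_R\ {\rm diag}(1,\alpha^2,\dots,\alpha^{2R})\ (\ell_{bt})V+O(JT\alpha^{2R+2}).$$
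The matrix $X_R'X_R/J$ has a positive definite limit, and adding rows cannot lower singular values. Hence $\sigma_{R+1}(X'\widehat\Phi V)\ge cJT\alpha^{2R}$ wpa1. With (A.7) and $R=m+1$, we obtain $S_2\ge c\sqrt{JT}\,\alpha^{2m+2}-O_p(1)$, which diverges.

*Part 3: Case (ii).* For real $x$ we have $\partial_f\log A(x,f)\in(-1,0)$. Thus $\partial_f\Phi>0$ and $\eta'>0$, and $\tilde f=\psi(\eta(f))$ is a real-analytic change of variable with a real-analytic inverse. Let $\Phi^\circ(x,f)=\Phi(x,f)-\mathbb E\Phi(x,f_t)$, and define
$$\Sigma_{bl}=\mathbb E\big[x_j^b\,\Phi^\circ(x_j,f_t)\,\tilde f_t^{\,l}\big],\qquad0\le b\le d,\quad1\le l\le d.$$
By (A.6) and independence, each entry of $X'\widehat\Phi V/(JT)-\Sigma$ is $O(d/\sqrt T)$ in $L^2$. Hence
$$\big\|X'\widehat\Phi V/(JT)-\Sigma\big\|_F=O_p(d^2/\sqrt T). \tag{A.8}$$

Compress the operator with kernel $\Phi^\circ$ to polynomials of degree at most $d$ in $x$ and in $\tilde f$. By (F1), this changes it by at most $C\exp(-cd)$ in norm. Apart from a zero column for $l=0$, the matrix $\Sigma$ is the bilinear form of the compression in the monomial bases. By (F2), passing from orthonormal to monomial bases lowers singular values by a factor of at most $C^d$. Since $\Phi-\Phi^\circ$ has rank at most one,
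$$\sigma_{R+1}(\Sigma)\ge C^{-d}\,\big[\sigma_{R+2}(\Phi)-C\exp(-cd)\big].$$

By Lemma A.5, there are $c_3>0$ and $C_3>1$ such that the right side is at least $C_3^{-d}$ whenever $R\le c_3d$ and $d$ is large. Take $\varepsilon=1/(4\log C_3)$. Then $\sigma_{R+1}(\Sigma)\ge T^{-1/4}$ for $R\le c\log JT$ with $c$ small enough. By (A.7) and (A.8), $S_2\to_p\infty$. ∎
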